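# Do the main eigenfunctions control the conic squared-kernel discrepancy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small conic squared-kernel discrepancy (SKD) guarantees an accurate Nyström approximation of the main eigenpairs of an integral operator. We ask whether it is also necessary, uniformly over the initial and approximate measures, for continuous kernels with strictly positive values on a compact set. For Matérn kernels in fixed dimension, we prove that the conic SKD is equivalent to the squared error, in the reproducing kernel Hilbert space, of the leading eigenfunction alone. For the Laplace kernel $e^{-\gamma|x-y|}$ on the unit sphere of $\mathbb R^d$, the best constant in this equivalence is bounded in $d$ if and only if $\gamma<\frac\pi2\sqrt{1+\sqrt2}$, and it grows as $e^{\Theta(d)}$ above this threshold. For every Matérn kernel on spheres, a fixed number of eigenfunctions nevertheless controls the conic SKD with a dimension-free constant. For the squared-exponential kernel on an interval, no fixed number of eigenfunctions gives even a Hölder bound, and we determine the logarithmic asymptotics of the best bound given by the leading one.

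## 1. Introduction.

The Nyström method replaces the integral operator $T_\mu$, built from a symmetric positive-semidefinite (SPSD) kernel $K$ and a measure $\mu$, by the operator $T_\nu$ of a simpler measure $\nu$. Often only a few eigenfunctions of $T_\mu$ are wanted. One may then suspect that a criterion forcing $T_\nu$ to reproduce all of $T_\mu$ asks for too much. We study when this suspicion is justified.

### 1.1. Context.

Gauthier and Suykens [2] proposed to design $\nu$ through the squared Hilbert–Schmidt distance between $T_\mu$ and $T_\nu$, both acting on the reproducing kernel Hilbert space (RKHS) of $K$. Our starting point [1] studies the scale-invariant form of this criterion, the conic SKD; see also [3]. It shows that the conic SKD dominates the sum of the squared residuals of the approximate eigenfunctions, and that these residuals can be read from the geometric approximate eigenvalues. Our question is whether this inequality can be reversed, and how many residuals are needed to reverse it.

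The perturbation results known to us go from operators, or samples, to eigenfunctions: see the Davis–Kahan theorem [4], its kernel versions [5], and the recent expansions in [6]. For general operators there is no converse, since one eigenvector says nothing about the action on its orthogonal complement. Any converse must use the fact that $T_\mu$ and $T_\nu$ share a kernel.

Shi, Belkin and Yu [7] extract cluster structure from the main eigenfunctions, and use the positivity of the leading one. Recovering a coefficient by dividing by a positive solution is classical for Schrödinger operators, see e.g. [8], and our first step is an instance of that idea. We are not aware of earlier bounds on the SKD in terms of eigenfunction errors.

### 1.2. Contribution and organisation of the paper.

Section 2 fixes the setting, in which $K$ is continuous and bounded below by a positive constant on a compact set.

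Section 3 shows that the best constant in the converse for the leading eigenfunction is governed by division by potentials (Theorem 3.1). This constant is finite for Matérn kernels in each fixed dimension.

Section 4 treats a class of dot-product kernels on spheres of growing dimension. Although the measures live on real spheres, the constant is decided by *complex* zeros of potentials (Theorem 4.2). This yields an exact bandwidth threshold for the Laplace kernel (Theorem 4.3). For all Matérn kernels on spheres, finitely many residuals give a dimension-free converse (Theorem 4.5).

Section 5 gives negative results for the squared-exponential kernel on an interval, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Theoretical framework and notations.

Let $X$ be a compact metric space and $K$ a continuous SPSD kernel such that
$$0<a\le K(x,y)\le1\qquad\text{for all }x,y\in X.$$
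We write $\mathcal H$ and $\mathcal G$ for the RKHSs of $K$ and $K^2$, and $k_x=K(\cdot,x)$. The set of Borel probability measures on $X$ is $\mathcal P$.

### 2.1. Potentials and integral operators.

A finite signed measure $\sigma$ has a potential $h_\sigma=\int k_x\,d\sigma(x)\in\mathcal H$, and defines the operator $T_\sigma=\int k_x\otimes k_x\,d\sigma(x)$ on $\mathcal H$. By the reproducing property and [1, Theorem 2.5],
$$(f\,|\,T_\sigma g)_{\mathcal H}=\int fg\,d\sigma,\qquad \|T_\sigma\|_{\rm HS}=\sup_{\|f\|_{\mathcal G}\le1}\int f\,d\sigma. \tag{2.1}$$
We always have $\|fg\|_{\mathcal G}\le\|f\|_{\mathcal H}\|g\|_{\mathcal H}$. If $B^2K-K^2$ is SPSD for some $B>0$, Aronszajn's inclusion theorem [9] gives
$$\|f\|_{\mathcal H}\le B\|f\|_{\mathcal G},\qquad \|fg\|_{\mathcal H}\le B\|f\|_{\mathcal H}\|g\|_{\mathcal H},\qquad \|T_\sigma\|_{\rm HS}\le B\|h_\sigma\|_{\mathcal H}. \tag{2.2}$$

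### 2.2. Conic SKD and residuals.

For $\mu\in\mathcal P$ and a nonzero finite measure $\nu\ge0$, the conic SKD is
$$\mathcal C(\nu;\mu)=\min_{c\ge0}\|T_\mu-cT_\nu\|_{\rm HS}^2=\frac{\|T_\mu\|^2_{\rm HS}}{\|T_\nu\|^2_{\rm HS}}\operatorname{dist}_{\rm HS}(T_\nu,\mathbb RT_\mu)^2. \tag{2.3}$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $T_\mu$ and $T_\nu$. Let $v_l$ be any $\mathcal H$-orthonormal eigenfunctions of $T_\nu$ for the eigenvalues $\theta_l>0$. The first two geometric approximate eigenvalues of [1, 2] are $\hat\lambda^{[1]}_l=(v_l|T_\mu v_l)_{\mathcal H}$ and $\hat\lambda^{[2]}_l=\|T_\mu v_l\|_{\mathcal H}$. The $l$-th *residual* is
$$r_l(\nu;\mu)=(\hat\lambda_l^{[2]})^2-(\hat\lambda^{[1]}_l)^2=\min_{t\in\mathbb R}\|T_\mu v_l-tv_l\|^2_{\mathcal H},$$
with $r_l=0$ when $\theta_l=0$. These quantities are unchanged when $\nu$ is rescaled.

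Let $K_\nu=\sum_lv_l\otimes v_l$ be the Nyström approximation of $K$. It follows from [1, Sections 3.2 and 4] that
$$\sum_lr_l(\nu;\mu)+\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}\le\mathcal C(\nu;\mu). \tag{2.4}$$

### 2.3. Leading eigenfunction.

Let $u_\mu$ be a unit leading eigenfunction of $T_\mu$, and let $s=s(\nu;\mu)$ be the sine of the angle in $\mathcal H$ between $u_\mu$ and $u_\nu$. The following Perron–Frobenius facts show that $s$ is well defined.

**LEMMA 2.1.** *Let $\mu\in\mathcal P$.*

*(i) We have $a\le\lambda_1\le\|T_\mu\|_{\rm HS}\le1$ and $\lambda_1-\lambda_2\ge a^2$.*

*(ii) With the appropriate sign, $u_\mu=h_\rho/\|h_\rho\|_{\mathcal H}$ for some $\rho\in\mathcal P$, and $a\le u_\mu\le1$. Every $\rho\in\mathcal P$ arises in this way, from $d\mu\propto d\rho/h_\rho$.*

*(iii) For every $\nu$, we have $a^6s^2\le r_1\le s^2$ and $a^2s^2\le\lambda_1-\hat\lambda_1^{[1]}\le s^2$.*

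In particular, $a^6s^2\le\mathcal C$. The following constant measures the reverse inequality.

**DEFINITION 2.2.** We denote by $\Lambda(K)\in[0,\infty]$ the infimum of the constants $\Lambda\ge0$ such that $\mathcal C(\nu;\mu)\le\Lambda^2s(\nu;\mu)^2$ for all $\mu,\nu\in\mathcal P$.

*Remark 2.3.* Both $\mathcal C$ and $s$ are weakly continuous on $\mathcal P\times\mathcal P$. Hence $\Lambda(K)$ is unchanged if $\mu$ is restricted to empirical measures and $\nu$ to measures carried by the same sample. This is the setting of kernel-matrix approximation. ⊲

## 3. Division by potentials.

With the convention that $\|f\|_{\mathcal H}=\infty$ for $f\notin\mathcal H$, we set
$$A(K)=\sup\big\{\|f/h_\rho\|_{\mathcal H}\ :\ \rho\in\mathcal P,\ \|f\|_{\mathcal G}\le1\big\}.$$

**THEOREM 3.1.** *We have $\Lambda(K)\le A(K)\le a^{-4}\big(1+2\Lambda(K)\big)$.*

Under (2.2), it follows that
$$\Lambda(K)\le B^2\sup_{\rho\in\mathcal P}\|1/h_\rho\|_{\mathcal H}. \tag{3.1}$$

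**COROLLARY 3.2.** *Let $X\subset\mathbb R^d$ be compact and $K(x,y)=\Phi(x-y)$, where $0<\Phi\le1$ and $\hat\Phi(\xi)\asymp(1+|\xi|^2)^{-p}$ with $p>d/2$. Then $\Lambda=\Lambda(K)$ is finite. This applies to every Matérn kernel.*

For such kernels, (2.4) and Lemma 2.1 have the following consequences. The constants depend only on $K$ and $X$.

{C.1} The first residual controls all the others: $\sum_lr_l\le\mathcal C\le a^{-6}\Lambda^2r_1$.

{C.2} One approximate eigenvalue controls the kernel approximation:
$$\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}\le a^{-2}\Lambda^2(\lambda_1-\hat\lambda^{[1]}_1).$$

{C.3} Within any class of measures, such as those with $n$ support points, a minimiser of $\mathcal C$ minimises $s^2$ up to the factor $a^{-6}\Lambda^2$, and conversely. Designing $\nu$ for the leading eigenfunction alone thus cannot improve the rate in $n$.

## 4. Spheres of growing dimension.

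We consider $K_d(x,y)=\kappa(x\cdot y)$ on the unit sphere $S^{d-1}$, $d\ge2$, where $\kappa(t)=\sum_{k\ge0}b_kt^k$ does not depend on $d$. Throughout this section, we assume that $\kappa(1)=1$, that $\kappa\ge a>0$ on $[-1,1]$, and that for some $B$,
$$b_k>0,\qquad b_k^{1/k}\to1,\qquad \sum_{j=0}^kb_jb_{k-j}\le B^2b_k. \tag{4.1}$$
Then (2.2) holds with the same $B$ in every dimension. The sequence $\Lambda_d=\Lambda(K_d)$ is nondecreasing, since $S^{d-1}\subset S^d$.

Condition (4.1) holds whenever $b_k\asymp(1+k)^{-p}$ with $p>1$. For example, the Matérn kernel with smoothness $\alpha>0$ and inverse length-scale $\gamma>0$ has
$$\kappa(t)\propto\int_0^\infty e^{-\tau(1-t)}\tau^{-\alpha-1}e^{-\gamma^2/(2\tau)}\,d\tau,$$
and expanding $e^{\tau t}$ gives $b_k\asymp(1+k)^{-\alpha-1}$.

### 4.1. Cancellation points.

The series $\kappa$ converges on the closed unit disc. For complex vectors, $z\cdot y$ is bilinear and $|z|$ is the Hermitian norm.

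**DEFINITION 4.1.** A vector $z\in\mathbb C^3$ with $|z|\le1$ is a *cancellation point* of $\kappa$ if $\int\kappa(z\cdot y)\,d\rho(y)=0$ for some probability measure $\rho$ on $S^2$.

**THEOREM 4.2.** *Under the above assumptions, the following hold, with $c,C>0$ depending only on $\kappa$.*

*(i) The sequence $\Lambda_d$ is bounded if and only if $\kappa$ has no cancellation point.*

*(ii) In all cases, $\Lambda_d\le e^{Cd}$.*

*(iii) If $\kappa$ has a cancellation point with $|z|<1$, then $\Lambda_d\ge e^{cd}$ for all large $d$.*

The proof uses a Banach algebra of functions of infinitely many variables; for algebras of this type, see [10, 11]. Complex points are not characters of the RKHS on any given sphere, but they become characters in the limit $d\to\infty$. They play the role of an *invisible spectrum* in the sense of Nikolski [12].

### 4.2. A threshold for the Laplace kernel.

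**THEOREM 4.3.** *Let $K_d(x,y)=e^{-\gamma|x-y|}$ on $S^{d-1}$, with $\gamma>0$, and let*
$$\gamma^*=\frac\pi2\sqrt{1+\sqrt2}\approx2.4407.$$
*If $\gamma<\gamma^*$, then $\Lambda_d$ is bounded. If $\gamma=\gamma^*$, then $\Lambda_d\to\infty$. If $\gamma>\gamma^*$, then $\log\Lambda_d=\Theta(d)$.*

*Remark 4.4.* For every $\gamma$ we have $b_k\asymp(1+k)^{-3/2}$; see also [13]. The RKHSs for two values of $\gamma$ therefore coincide, with norms that are equivalent uniformly in $d$. The threshold thus cannot be detected from the function space. In the same vein, $\Lambda_d$ is bounded for the kernel $(1+K_d)/2$ whatever $\gamma$, because $1+\kappa$ has positive real part on the closed unit disc. ⊲

### 4.3. Finitely many eigenfunctions.

When one eigenfunction is not enough, a bounded number of them may still be.

**THEOREM 4.5.** *Assume in addition that $\kappa$ has no zero in the closed unit disc. There exist $m\in\mathbb N$ and $\Gamma>0$, depending only on $\kappa$, such that for every $d$ and all probability measures $\mu,\nu$ on $S^{d-1}$,*
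$$\sum_{l\le m}r_l(\nu;\mu)\ \le\ \mathcal C(\nu;\mu)\ \le\ \Gamma\sum_{l\le m}r_l(\nu;\mu).$$
*This applies to every Matérn kernel, whatever its smoothness and length-scale.*

## 5. Squared-exponential kernel.

We now take $K(x,y)=e^{-(x-y)^2/2}$ on $X=[-R,R]$, with $R>0$. The best bound on the conic SKD given by the leading eigenfunction is described by
$$\Omega(\varepsilon)=\sup\big\{\mathcal C(\nu;\mu)^{1/2}\ :\ \mu,\nu\in\mathcal P,\ s(\nu;\mu)\le\varepsilon\big\}.$$

**THEOREM 5.1.** *As $\varepsilon\to0$,*
$$\log\frac1{\Omega(\varepsilon)}\sim2\operatorname{arsinh}\Big(\frac{\pi}{2R^2}\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

Thus $\Omega(\varepsilon)$ tends to zero, but more slowly than any power of $\varepsilon$. In contrast with Theorem 4.5, adding finitely many eigenfunctions does not restore a power bound.

**THEOREM 5.2.** *For every $m\in\mathbb N$, there exist $\nu\in\mathcal P$, a sequence $\mu_n\in\mathcal P$ and $C>1$ such that, for all large $n$,*
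$$\mathcal C(\nu;\mu_n)\ge C^{-n}\qquad\text{and}\qquad\sum_{l\le m}r_l(\nu;\mu_n)\le C^n/n!.$$
*In particular, no inequality $\mathcal C\le\Gamma(\sum_{l\le m}r_l)^\delta$ with $\delta>0$ holds on $\mathcal P\times\mathcal P$.*

## 6. Conclusion.

Whether the conic SKD asks for too much depends on the kernel. For Matérn kernels in fixed dimension, it is equivalent to the error of the leading eigenfunction. On spheres, it is equivalent to the residuals of a fixed number of Matérn eigenfunctions, uniformly in the dimension. For the Laplace kernel, this number can be taken equal to one exactly when $\gamma<\gamma^*$. For the squared-exponential kernel on an interval, the main eigenfunctions can be far more accurate than the conic SKD indicates.

The negative results concern worst-case measures. The constants in Theorems 4.2(i) and 4.5 come from compactness arguments and are not explicit. We leave open the smallest admissible $m$ as a function of $\gamma$, and the growth of $\Lambda_d$ at $\gamma=\gamma^*$.

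## Appendix A. Proofs and technical results.

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

### A.1. General results.

*Proof of Lemma 2.1.* The trace of $T_\mu$ is at most $1$, and testing the operator on $L^2(\mu)$ against the constant function gives $\lambda_1\ge a$. Replacing a function by its absolute value does not decrease the Rayleigh quotient. There is therefore a leading eigenfunction $\varphi\ge0$ of unit norm in $L^2(\mu)$.

Its extension to $X$ is proportional to $h_\rho$, with $d\rho\propto\varphi\,d\mu$. Since $h_\rho\ge a$ and $a\le\|h_\rho\|_{\mathcal H}^2\le1$, the unit vector $u_\mu=\sqrt{\lambda_1}\,\varphi$ satisfies $a\le u_\mu\le1$. For $f=\varphi w$ orthogonal to $\varphi$ in $L^2(\mu)$,
$$\lambda_1\|f\|_{L^2}^2-(f|T_\mu f)_{L^2}=\frac12\iint K(x,y)\varphi(x)\varphi(y)\big(w(x)-w(y)\big)^2d\mu\,d\mu\ \ge\ a\lambda_1\|f\|_{L^2}^2,$$
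where we used $\varphi(x)\varphi(y)\ge\lambda_1\varphi(x)^2\varphi(y)^2$. This proves (i).

If $d\mu\propto d\rho/h_\rho$, then $h_\rho$ is an eigenfunction of $T_\mu$. It is not orthogonal to $u_\mu$, because $\int u_\mu\,d\rho>0$, so it is the leading one. This completes (ii).

For (iii), note that $(u_\mu|u_\nu)_{\mathcal H}=\int u_\nu\,d\rho/\|h_\rho\|_{\mathcal H}\ge a$. The spectral measure of $T_\mu$ at $u_\nu$ thus has mass $1-s^2\ge a^2$ at $\lambda_1$, and mass $s^2$ on $[0,\lambda_1-a^2]$. Its mean is $\hat\lambda_1^{[1]}$ and its variance is $r_1$, which gives the four bounds. ∎

*Proof of Theorem 3.1.* Write $u=u_\mu=h_\rho/\|h_\rho\|_{\mathcal H}$ and $\sigma=\mu/\lambda_1-\nu/\theta_1$. The operator $I-T_\nu/\theta_1$ is a contraction that annihilates $u_\nu$. Hence
$$\|T_\sigma u\|_{\mathcal H}=\|(I-T_\nu/\theta_1)u\|_{\mathcal H}\le s,\qquad\mathcal C(\nu;\mu)\le\lambda_1^2\|T_\sigma\|_{\rm HS}^2\le\|T_\sigma\|^2_{\rm HS}. \tag{A.1}$$
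If $A(K)<\infty$ and $\|f\|_{\mathcal G}\le1$, then $\int f\,d\sigma=(f/u\,|\,T_\sigma u)_{\mathcal H}\le A(K)s$. By (2.1), $\Lambda(K)\le A(K)$.

Conversely, suppose that $\Lambda=\Lambda(K)$ is finite. We claim that for every $\mu\in\mathcal P$ and every signed measure $\sigma$,
$$\operatorname{dist}_{\rm HS}(T_\sigma,\mathbb RT_\mu)\le a^{-2}\Lambda\|T_\sigma u_\mu\|_{\mathcal H}. \tag{A.2}$$
By the spectral gap, both sides vary continuously when a small multiple of $|\sigma|$ is added to $\mu$ and the sum is normalised. We may thus assume that $|\sigma|\le C\mu$, so that $\nu_t=\mu+t\sigma\ge0$ for small $t>0$. By (2.3), $\mathcal C(\nu_t;\mu)^{1/2}/t$ tends to the left side of (A.2) as $t\to0$. Moreover,
$$\big(\lambda_1-\theta_2(\nu_t)\big)\,s(\nu_t;\mu)\le\|(T_{\nu_t}-\lambda_1)u_\mu\|_{\mathcal H}=t\|T_\sigma u_\mu\|_{\mathcal H},$$
and $\theta_2(\nu_t)\to\lambda_2\le\lambda_1-a^2$. This proves (A.2).

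Write $T_\sigma=\beta T_\mu+Q$ with $Q\perp T_\mu$. Applying this identity to $u_\mu$ gives $a|\beta|\le\|T_\sigma u_\mu\|_{\mathcal H}+\|Q\|_{\rm HS}$. Therefore
$$\|T_\sigma\|_{\rm HS}\le|\beta|+\|Q\|_{\rm HS}\le a^{-3}(1+2\Lambda)\|T_\sigma u_\mu\|_{\mathcal H}.$$
For $\|f\|_{\mathcal G}\le1$, the linear form $T_\sigma u_\mu\mapsto\int f\,d\sigma$ is thus well defined, and is represented by some $w\in\mathcal H$ of norm at most $a^{-3}(1+2\Lambda)$. Taking Dirac measures gives $wu_\mu=f$. So $f/h_\rho=w/\|h_\rho\|_{\mathcal H}$ has norm at most $a^{-4}(1+2\Lambda)$. By Lemma 2.1(ii), this covers every $\rho\in\mathcal P$. ∎

*Proof of Corollary 3.2.* The RKHS of $\Phi$ on $\mathbb R^d$ is the Sobolev space $H^p$, and $\mathcal H$ is its restriction to $X$. Since $2p>d$, we have $\hat\Phi*\hat\Phi\le C\hat\Phi$, so (2.2) holds.

Choose $F\in C_c^\infty(\mathbb R)$ with $F(0)=0$ and $F(t)=1/t$ on $[a,1]$. Moser's composition estimate [14, Theorem 2.87] gives $\|F\circ h\|_{H^p}\le C\|h\|_{H^p}$ for real $h$ with $\|h\|_\infty\le1$. The potentials $h_\rho$ are bounded by $1$ and uniformly bounded in $H^p$, and $F\circ h_\rho=1/h_\rho$ on $X$. We conclude with (3.1). ∎

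### A.2. Spheres.

Let $\mathbb B$ be the closed unit ball of the real space $\ell^2$, with standard basis $(e_n)$. It contains all the spheres $S^{d-1}$. The RKHS $\mathcal F$ of $\kappa(x\cdot y)$ on $\mathbb B$ consists of the functions
$$f(x)=\sum_k\sqrt{b_k}\,\langle F_k,x^{\otimes k}\rangle,\qquad\|f\|_{\mathcal F}^2=\sum_k\|F_k\|^2<\infty, \tag{A.3}$$
where the $F_k$ are symmetric tensors. The series converges uniformly on the closed unit ball $\mathbb B_{\mathbb C}$ of the complex space $\ell^2$, and $|f|\le\|f\|_{\mathcal F}$ there. The inequalities (2.2) hold in $\mathcal F$.

Restriction from $\mathcal F$ to the RKHS $\mathcal H_d$ of $K_d$ is a contraction. It identifies $\mathcal H_d$ isometrically with the closed span of $\{k_y:y\in S^{d-1}\}$. We use this to view all potentials and operators in $\mathcal F$.

**LEMMA A.1.** *If a family in $\mathcal F$ has no common zero in $\mathbb B_{\mathbb C}$, then $\sum_jw_jf_j=1$ for finitely many members $f_j$ of the family and some $w_j\in\mathcal F$.*

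*Proof.* Up to an equivalent norm, the complexification of $\mathcal F$ is a commutative unital Banach algebra. Let $\chi$ be a character. Since $\chi$ is continuous, it sends each linear form $x\mapsto x\cdot v$ to $z\cdot v$, for some complex $z\in\ell^2$. Applying $\chi$ to the $k$-th power of this form gives
$$|z\cdot v|^k\le\|\chi\|\,|v|^kb_k^{-1/2}.$$
As $b_k^{1/k}\to1$, we get $|z|\le1$. Polynomials in finitely many coordinates are dense, so $\chi$ is the evaluation at $z$. The family therefore lies in no maximal ideal, and generates the unit ideal. Taking real parts gives real $w_j$. ∎

**LEMMA A.2.** *Let $\rho_n$ be probability measures on $S^{d_n-1}$. After applying an orthogonal map of $\mathbb R^{d_n}$ to each $\rho_n$ and passing to a subsequence, there is a probability measure $\rho$ on $\mathbb B$ such that $h_{\rho_n}\to h_\rho$ in $\mathcal F$ and $T_{\rho_n}\to T_\rho$ in Hilbert–Schmidt norm.*

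*Proof.* Make the second-moment matrix of $\rho_n$ diagonal, with nonincreasing entries $m_i$. They sum to $1$, so $m_i\le1/i$. Let $P_j$ be the projection onto the first $j$ coordinates. Then
$$\iint(x\cdot y-P_jx\cdot P_jy)^2\,d\rho_n\,d\rho_n=\sum_{i>j}m_i^2\le1/j.$$
Since $x\cdot P_jy=P_jx\cdot P_jy$, the push-forward $P_j\rho_n$ satisfies
$$\|h_{\rho_n}-h_{P_j\rho_n}\|_{\mathcal F}^2=\iint\big[\kappa(x\cdot y)-\kappa(P_jx\cdot P_jy)\big]\,d\rho_n\,d\rho_n.$$
By the uniform continuity of $\kappa$, this tends to $0$ as $j\to\infty$, uniformly in $n$.

The ball $\mathbb B$ is compact and metrisable in the weak topology, so a subsequence of $\rho_n$ converges to some $\rho$. For fixed $j$, the measures $P_j\rho_n$ converge weakly on a finite-dimensional ball, and thus $h_{P_j\rho_n}\to h_{P_j\rho}$ in norm. Also, $h_{P_j\rho}\to h_\rho$ by dominated convergence. Hence $h_{\rho_n}\to h_\rho$. The same argument with $\kappa^2$ treats the operators. ∎

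*Proof of Theorem 4.2(i).* Suppose that $\kappa$ has no cancellation point. Let $\rho$ be a probability measure on $\mathbb B$ and $z\in\mathbb B_{\mathbb C}$. Let $P$ project onto a real plane containing $\operatorname{Re}z$ and $\operatorname{Im}z$. Pushing $\rho$ to $S^2$ by $y\mapsto(Py,\sqrt{1-|Py|^2})$ shows that $h_\rho(z)\ne0$. By Lemma A.1, $h_\rho$ is invertible in $\mathcal F$.

If $\Lambda_d$ were unbounded, (3.1) would give measures $\rho_n$ with $\|1/h_{\rho_n}\|_{\mathcal H_{d_n}}\to\infty$. By Lemma A.2, we could assume that $h_{\rho_n}$ converges to an invertible element. This is impossible, because the invertible elements form an open set on which inversion is continuous.

Conversely, let $z$ be a cancellation point with measure $\rho$. The function $h=h_\rho$ depends only on the first three coordinates. The constant $1$ has norm at most $1/b_0$ in the RKHS of $K_d^2$, so Theorem 3.1 gives, for $d\ge3$,
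$$M_d:=\|1/h\|_{\mathcal H_d}\le b_0^{-1}a^{-4}(1+2\Lambda_d). \tag{A.4}$$
Suppose that $\Lambda_d$ is bounded. The minimal-norm extensions of $1/h$ from $S^{d-1}$ then have a weak limit point $W\in\mathcal F$, and $Wh=1$ on every $S^{d-1}$.

For $x$ in the unit ball of $\mathbb R^3$, put $x_n=x+\sqrt{1-|x|^2}\,e_n$, with $n\ge4$. The functions $k_{x_n}$ are bounded in $\mathcal F$ and converge pointwise, hence weakly, to $k_x$. So $W(x)h(x)=1$. By analyticity and continuity, this identity extends to the closed unit ball of $\mathbb C^3$, contradicting $h(z)=0$. ∎

*Proof of Theorem 4.2(ii).* We first show that for each $\epsilon>0$ there is $C_\epsilon$ such that every polynomial $P$ satisfies
$$\|P\|_{\mathcal H_d}\le C_\epsilon^d\,e^{\epsilon\deg P}\sup_{S^{d-1}}|P|. \tag{A.5}$$
Let $\beta_{k,d}$ be the eigenvalue of $K_d$ on spherical harmonics of degree $k$, for the uniform probability measure. It suffices to prove that $\beta_{k,d}\ge C_\epsilon^{-2d}e^{-2\epsilon k}$.

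We have $\beta_{0,d}\ge b_0$. For $k\ge1$ and $n=k+2j$, keep only the term $b_n(x\cdot y)^n$ of the kernel. The Funk–Hecke formula gives, for every $t\in(0,1)$,
$$\beta_{k,d}\ \ge\ b_n\,2^{-n}\binom nj\,\frac{(k+j)!\,\Gamma(d/2)}{\Gamma(k+j+d/2)}\ \ge\ b_n\,\frac{e^{-k^2/n}}{n+1}\,t^n(1-t)^{d/2}.$$
Here we used the entropy lower bound for binomial coefficients. We also used that the ratio involving gamma functions is the reciprocal of the coefficient of $t^{k+j}$ in $(1-t)^{-d/2}$. By (4.1), $b_n/(n+1)\ge c_tt^n$. Take $j=Lk$ with an integer $L$ such that $1/(2L+1)\le\epsilon$, and then $t$ such that $t^{2(2L+1)}\ge e^{-\epsilon}$. This proves (A.5).

Summing the last inequality in (4.1) over $k$ gives $B\ge1$. Choose $N$ with $\sum_{k>N}b_k\le(a/4B)^2$. Split any $h_\rho$ as $p+q$, where $p$ collects the terms of degree at most $N$ in (A.3). Then $\|q\|_{\mathcal H_d}\le a/(4B)$, and $|1-p|\le1-3a/4$ on the sphere.

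Taking $\epsilon$ small in (A.5) gives $\|(1-p)^i\|_{\mathcal H_d}\le C^d(1-a/2)^i$ for all $i$. The binomial formula and (2.2) then give
$$\|(1-h_\rho)^n\|_{\mathcal H_d}\le C^d(1-a/4)^n.$$
Summing over $n$ yields $\|1/h_\rho\|_{\mathcal H_d}\le4C^d/a$, and (3.1) applies. ∎

*Proof of Theorem 4.2(iii).* We keep $z$, $h$ and $M=M_d$ from (A.4). Fix $r$ with $|z|<r<1$, and set
$$\eta=(1-r^2)/2,\qquad N=\lfloor\eta^2(d-3)\rfloor,$$
with $d$ large enough that $N\ge1$. Let $W\in\mathcal F$ extend $1/h$ from $S^{d-1}$ with norm $M$, and let $F_k$ be its tensors in (A.3).

Let $\xi,\xi'$ be independent and uniform on $S^{d-4}$. For $x\in\mathbb C^3$, put
$$Y=(x,\sqrt{1-x\cdot x}\;\xi),\qquad p_k(x)=\sqrt{b_k}\,\langle F_k,\mathbb E\,Y^{\otimes k}\rangle.$$
Odd powers of the square root average to zero, so $p_k$ is a polynomial. By the Cauchy–Schwarz inequality,
$$|p_k(x)|^2\le b_k\|F_k\|^2\,\mathbb E\,Z^k,\qquad Z=|x|^2+|1-x\cdot x|\;\xi\cdot\xi'.$$
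We have $\mathbb E(\xi\cdot\xi')^{2N}\le(2N-1)!!/(d-3)^N\le(N/(d-3))^N$. Thus $\|\xi\cdot\xi'\|_{L^k}\le\eta$ for $1\le k\le N$. Set $q=\sum_{k\le N}p_k$. We obtain two estimates.

- For complex $x$ with $|x|\le r$ and $1\le k\le N$, we have $\|Z\|_{L^k}\le r^2+2\eta=1$. Hence $|q(x)|\le M$.
- For real $x$ with $|x|\le r$, we have $Y\in S^{d-1}$, so $\sum_kp_k(x)=1/h(x)$. Moreover $|Z|\le1$, so $\mathbb E Z^k\le\mathbb E|Z|^N\le(r^2+\eta)^N=(1-\eta)^N$ for $k>N$. Hence $|q(x)-1/h(x)|\le M(1-\eta)^{N/2}$.

The holomorphic function $1-hq$ is therefore bounded by $M+1$ on the complex ball of radius $r$, and by $M(1-\eta)^{N/2}$ at its real points. It equals $1$ at $z$, which is not real since $\kappa\ge a$ on $[-1,1]$.

Restrict this function to the line $\zeta\mapsto\operatorname{Re}z+\zeta\operatorname{Im}z$. The line meets the ball in a disc that is centred on the real axis and contains $\zeta=\mathrm i$. The two-constants theorem on the upper half-disc gives
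$$1\le(M+1)(1-\eta)^{\omega N/2},$$
where $\omega>0$ is the harmonic measure of the diameter seen from $\mathrm i$. As $\omega$ does not depend on $d$, the sequence $M_d$ grows exponentially. So does $\Lambda_d$, by (A.4). ∎

*Proof of Theorem 4.3.* Here $\kappa(w)=\exp(-\gamma\sqrt{2-2w})$, with the principal square root. For $\rho=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $0<\tau\le1$,
$$h_\rho(\mathrm i\tau e_1)=|\kappa(\mathrm i\tau)|\cos\Big(\gamma\sqrt{\sqrt{1+\tau^2}-1}\Big).$$
This vanishes at $\tau=1$ if $\gamma=\gamma^*$, and at some $\tau<1$ if $\gamma>\gamma^*$. By Theorem 4.2, it remains to exclude cancellation points when $\gamma<\gamma^*$.

Let $|z|\le1$, let $y_1,y_2\in S^2$, and put $w_j=z\cdot y_j$. The vectors $y_1\pm y_2$ are orthogonal and their squared norms sum to $4$. The Cauchy–Schwarz inequality thus gives $|w_1+w_2|+|w_1-w_2|\le2$. With $\zeta_j=\sqrt{1-w_j}$, $p=(\zeta_1+\zeta_2)/2$ and $q=(\zeta_1-\zeta_2)/2$, this reads
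$$|1-p^2-q^2|+2|p||q|\le1. \tag{A.6}$$
Since $|\arg\zeta_j|\le\pi/4$, we have $|p|\ge|q|$, and so $|q|^2\le1/2$.

We claim that $\tau:=|1-q^2|^{1/2}$ satisfies $2\tau|q|\le1$. This follows at once from (A.6) if $\tau\le|p|$. Otherwise,
$$1\ge\tau^2-|p|^2+2|p||q|\ge2|q|(\tau-|p|)+2|p||q|=2\tau|q|.$$
With $v=|q|^2$ and $t=|\operatorname{Im}q|$, the claim becomes $16v^2\big((1-v)^2+4t^2\big)\le1$. The left side increases with $v\in[0,1/2]$, and $v\ge t^2$. Hence $4t^2(1+t^2)\le1$, that is, $t^2\le(\sqrt2-1)/2$.

The arguments $-\sqrt2\gamma\operatorname{Im}\zeta_j$ of the nonzero numbers $\kappa(w_j)$ therefore differ by at most
$$2\sqrt2\,\gamma t\le2\gamma\sqrt{\sqrt2-1}=\pi\gamma/\gamma^*.$$
If $\gamma<\gamma^*$, all the values $\kappa(z\cdot y)$, $y\in S^2$, lie in an open half-plane bounded by a line through $0$. No average of them vanishes. ∎

*Proof of Theorem 4.5.* The left inequality is contained in (2.4). By (2.2), $\mathcal C(\nu;\mu)\le B^2\|h_\mu-h_\nu\|_{\mathcal F}^2$. Suppose that the right inequality fails for all $m$ and $\Gamma$. Then there are probability measures $\mu_n,\nu_n$ on $S^{d_n-1}$, and ordered eigenfunctions $v_{l,n}$ of $T_{\nu_n}$, such that
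$$\sum_{l\le n}r_l(\nu_n;\mu_n)<\delta_n^2/n,\qquad\delta_n=\|h_{\mu_n}-h_{\nu_n}\|_{\mathcal F}.$$
The signed measure $\sigma_n=(\mu_n-\nu_n)/\delta_n$ has total mass $0$ and defines a linear form of norm $1$ on $\mathcal F$. It satisfies $\|T_{\sigma_n}\|_{\rm HS}\le B$.

Apply Lemma A.2 to $\nu_n$, transforming $\mu_n$ by the same orthogonal maps. We may assume that $T_{\nu_n}\to T_\nu$ for a probability measure $\nu$ on $\mathbb B$. The eigenvalues then converge. For each $l$ with $\theta_l=\theta_l(\nu)>0$, we have $v_{l,n}=\theta_l^{-1}T_\nu v_{l,n}+o(1)$, and $T_\nu$ is compact. A diagonal extraction gives $v_{l,n}\to v_l$ in norm, where $(v_l)$ is an orthonormal eigenbasis of $(\ker T_\nu)^\perp$.

The component of $T_{\sigma_n}v_{l,n}$ orthogonal to $v_{l,n}$ has squared norm $r_l/\delta_n^2\to0$. After a further extraction, there are thus reals $c_l$ such that
$$T_{\sigma_n}v_l\to c_l\theta_lv_l=c_lT_\nu v_l\quad\text{in norm}. \tag{A.7}$$

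The elements of $\ker T_\nu$ vanish $\nu$-almost everywhere. By separability, the closed span of the $v_l$ therefore contains $k_y$ for $\nu$-almost every $y$. Since $k_y(z)=\kappa(z\cdot y)$ never vanishes on $\mathbb B_{\mathbb C}$, the $v_l$ have no common zero there. Lemma A.1 gives a finite sum $\sum_lw_lv_l=1$, and hence
$$\int f\,d\sigma_n=\sum_l(w_lf\,|\,T_{\sigma_n}v_l)_{\mathcal F}\qquad\text{for all }f\in\mathcal F.$$
By (A.7), the linear forms $\sigma_n$ converge *in norm*. Their limit $\ell$ satisfies
$$\|\ell\|=1,\qquad\ell(1)=0,\qquad\ell(v_lf)=c_l\int v_lf\,d\nu\quad\text{for all }l\text{ and }f.$$

The proof of Lemma 2.1 does not use the compactness of $X$, so $v_1\ge a$ up to a sign. Evaluating $\ell(v_1v_l^2)$ in two ways gives $(c_l-c_1)\int v_1v_l^2\,d\nu=0$, and thus $c_l=c_1$ for all $l$. The identity $\sum_lw_lv_l=1$ now yields $\ell(f)=c_1\int f\,d\nu$ for all $f$. Since $\ell(1)=0$, we get $\ell=0$, a contradiction.

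Finally, for a Matérn kernel, $\kappa(w)$ is proportional to $\zeta^\alpha\mathsf K_\alpha(\zeta)$, where $\zeta=\gamma\sqrt{2-2w}$. The modified Bessel function $\mathsf K_\alpha$ has no zero with $|\arg\zeta|\le\pi/2$; see [15, §10.42]. As $\kappa(1)=1$, the function $\kappa$ has no zero in the closed unit disc. ∎

### A.3. Squared-exponential kernel.

Put $\psi(x)=e^{-x^2/2}$. For $t\in\{1,2\}$, let $\mathcal E_t$ be the RKHS of $e^{txy}$. It consists of entire functions and has the orthonormal basis $t^{k/2}x^k/\sqrt{k!}$. We have $\mathcal H=\psi\mathcal E_1$ and $\mathcal G=\psi^2\mathcal E_2$ isometrically.

Let $\varpi$ be the arcsine probability measure on $[-R,R]$, and let $\mathsf T_n$ be the Chebyshev polynomials of this interval. Let $E_\beta$ be the closed filled ellipse with foci $\pm R$ and semi-minor axis $R\sinh\beta$. We use Bernstein's theorem [16, Chapter 8]: if a function is holomorphic and bounded by $M$ on $E_\beta$, then its $n$-th Chebyshev coefficient and its uniform distance on $[-R,R]$ to polynomials of degree $n$ are at most $C_\beta Me^{-\beta n}$.

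*Proof of Theorem 5.1.* Let $\beta^*=\operatorname{arsinh}(\pi/(2R^2))$ and $L=\log(1/\varepsilon)$.

*Upper bound on $\Omega$.* Fix $0<\beta<\beta^*$ and suppose that $s(\nu;\mu)\le\varepsilon$. By Lemma 2.1, $u_\mu=\psi U$ with
$$U(z)=\|h_\rho\|_{\mathcal H}^{-1}\int e^{zy}\psi(y)\,d\rho(y).$$
On $E_\beta$ we have $|y\operatorname{Im}z|\le R^2\sinh\beta<\pi/2$. So $\operatorname{Re}U\ge c>0$ there, uniformly in $\mu$.

Let $\|F\|_{\mathcal E_2}\le1$. Then $|F/U|\le C$ on $E_\beta$, so some polynomial $P_n$ of degree at most $n$ is within $Ce^{-\beta n}$ of $F/U$ on $X$. Being uniformly bounded on $X$, it has coefficients at most $C^n$. Thus $\|P_n\|_{\mathcal E_1}\le C^n\sqrt{n!}$.

The measure $\sigma$ in (A.1) has total variation at most $2/a$, and so
$$\int\psi^2F\,d\sigma=\int\psi u_\mu\Big(\frac FU-P_n\Big)d\sigma+(\psi P_n\,|\,T_\sigma u_\mu)_{\mathcal H}\le Ce^{-\beta n}+C^n\sqrt{n!}\;\varepsilon.$$
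By (2.1) and (A.1), the right side bounds $\Omega(\varepsilon)$. Take $n=\lfloor(2-\eta)L/\log L\rfloor$ with $\eta\in(0,1)$. The second term is then $e^{-(\eta/2+o(1))L}$, which is negligible compared with the first. We conclude by letting $\eta\to0$ and $\beta\to\beta^*$.

*Lower bound on $\Omega$.* For a small fixed $\eta>0$ and odd $n$, define the probability measures
$$\xi=\tfrac{1-\eta}2(\delta_R+\delta_{-R})+\eta\varpi,\qquad\xi_n=\xi+\eta\mathsf T_n\varpi.$$
Let $U(z)=\int e^{zy}d\xi(y)$ and $U_n(z)=\int e^{zy}d\xi_n(y)$. Define $\mu,\nu_n\in\mathcal P$ by
$$d\mu\propto\frac{d\xi}{\psi^2U},\qquad d\nu_n\propto\frac{d\xi_n}{\psi^2U_n}.$$
The normalising constants are bounded above and below. By Lemma 2.1(ii), the leading eigenfunctions are proportional to $\psi U$ and $\psi U_n$. The moments of $\xi$ and $\xi_n$ agree below order $n$, and $\|U\|_{\mathcal E_1}\ge U(0)=1$. Hence
$$s(\nu_n;\mu)\le\|U_n-U\|_{\mathcal E_1}\le C^n/\sqrt{n!}. \tag{A.8}$$
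The odd function $x\psi(x)^2\in\mathcal G$ has zero integral against $\mu$. By (2.1), (2.3) and (A.8),
$$\mathcal C(\nu_n;\mu)^{1/2}\ge c\Big|\int\frac{x}{U_n}\,d\xi_n\Big|\ge c\,\eta\Big|\int\frac xU\,\mathsf T_n\,d\varpi\Big|-\frac{C^n}{\sqrt{n!}}.$$

As $\eta\to0$, the function $U$ converges locally uniformly to $\cosh(Rz)$. Fix $\beta'>\beta^*$ such that the only zeros of $\cosh(Rz)$ in $E_{\beta'}$ are $\pm\mathrm i\pi/(2R)$. By Hurwitz's theorem and symmetry, for small $\eta$ the function $U$ has exactly two zeros in $E_{\beta'}$. They are simple and of the form $\pm\mathrm iy_\eta$, where $y_\eta=R\sinh\beta_\eta$ and $\beta_\eta\to\beta^*$.

Thus $x/U(x)$ is a nonzero multiple of $x/(x^2+y_\eta^2)$ plus a function holomorphic near $E_{\beta'}$. The classical formula
$$\int\frac{\mathsf T_n(x)}{z-x}\,d\varpi(x)=\frac1{\sqrt{z^2-R^2}}\Big(\frac{R}{z+\sqrt{z^2-R^2}}\Big)^n,$$
taken at $z=\mathrm iy_\eta$, shows that for odd $n$,
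$$\Big|\int\frac{x\,\mathsf T_n(x)}{x^2+y_\eta^2}\,d\varpi(x)\Big|=\frac{e^{-\beta_\eta n}}{\sqrt{R^2+y_\eta^2}}.$$
The holomorphic part contributes $O(e^{-\beta'n})$. So $\mathcal C(\nu_n;\mu)^{1/2}\ge c_\eta e^{-\beta_\eta n}$ for large odd $n$. The right side of (A.8) is at most $\varepsilon$ for some odd $n\sim2L/\log L$. Letting $\eta\to0$ completes the proof. ∎

*Proof of Theorem 5.2.* For a measure $\xi$, let $\tilde T_\xi$ be the operator on $\mathcal E_1$ defined by the kernel $e^{xy}$. Multiplication by $\psi$ makes it unitarily equivalent to $T_{\psi^{-2}\xi}$. We first construct $\xi\ge\eta\varpi$, with $\eta>0$, whose $m$ main eigenfunctions have a common complex zero.

*A discrete measure.* Let $\Delta=R/(m+2)$ and $z_0=\mathrm i\pi/\Delta$. For $1\le j\le m+1$, put $x_j=j\Delta$ and $\epsilon_j=(-1)^j=e^{z_0x_j}$. The matrix $\mathbf K=(e^{x_ix_j})$ is strictly totally positive, so the entries of its inverse have signs $(-1)^{i+j}$. The weights $w_j=\epsilon_j(\mathbf K^{-1}\epsilon)_j$ are therefore positive, and $\mathbf K\operatorname{diag}(w)\epsilon=\epsilon$.

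By the Gantmacher–Krein theorem [17, Chapter 5], a strictly totally positive matrix has simple positive eigenvalues, and its $l$-th eigenvector has exactly $l-1$ sign changes. So for $\xi_0=\sum_jw_j\delta_{x_j}$, the operator $\tilde T_{\xi_0}$ has eigenvalues $\theta_1>\dots>\theta_{m+1}=1$, and the last eigenvector takes the values $\epsilon_j$ at the points $x_j$. Let $V_l$ be the unit eigenfunctions. Orthogonality in $L^2(\xi_0)$ gives
$$V_l(z_0)=\theta_l^{-1}\sum_jw_j\epsilon_jV_l(x_j)=0\qquad\text{for }l\le m.$$

*Adding a continuous part.* Consider the measures $\sum_jw_j\delta_{x_j}+\eta\varpi$, with $(w,x,\eta)$ near the above values and $\eta$ near $0$. Since the eigenvalues are simple, the vector $(V_l(z_0))_{l\le m}\in\mathbb C^m$ depends smoothly on these parameters.

Let $\phi(x)=e^{z_0x}$ and $\phi_l=(\theta_l-\tilde T_{\xi_0})^{-1}\phi$, the inverse being taken on $V_l^\perp$. First-order perturbation theory gives, at $\xi_0$,
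$$\partial_{w_j}V_l(z_0)=(V_l\phi_l)(x_j),\qquad\partial_{x_j}V_l(z_0)=w_j(V_l\phi_l)'(x_j).$$
The function $\phi$ is a multiple of $V_{m+1}$ plus an element of the complexified kernel of $\tilde T_{\xi_0}$. Its imaginary part $\sin(\pi x/\Delta)$ lies in that kernel. Hence $\phi_l(x_j)=\epsilon_j/(\theta_l-1)$ and $\operatorname{Im}\phi_l(x)=\sin(\pi x/\Delta)/\theta_l$. It follows that
$$\partial_{w_j}V_l(z_0)=\frac{\epsilon_jV_l(x_j)}{\theta_l-1}\in\mathbb R,\qquad\operatorname{Im}\partial_{x_j}V_l(z_0)=\frac{\pi w_j\epsilon_jV_l(x_j)}{\Delta\theta_l}.$$
The matrix $(V_l(x_j))_{l\le m,\,j\le m+1}$ has rank $m$, so the differential in $(w,x)$ is onto $\mathbb C^m$. The implicit function theorem provides $\xi=\sum_jw_j\delta_{x_j}+\eta\varpi$ on $X$, with $\eta>0$ and all $w_j>0$, whose $m$ main eigenfunctions vanish at $z_0$. We again denote them by $V_l$.

*A perturbation that these eigenfunctions barely detect.* Let $p_k$ be the orthonormal polynomials of $\varpi$, and let
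$$\sigma_n=\sum_{k\le n}\operatorname{Re}\big(p_k(z_0)\big)\,p_k\,\varpi.$$
Its density is bounded by $C^n$, and $\int F\,d\sigma_n=\operatorname{Re}F(z_0)$ for real polynomials $F$ of degree at most $n$. Bounding Taylor remainders gives
$$\Big|\int F\,d\sigma_n-\operatorname{Re}F(z_0)\Big|\le\frac{C^n}{\sqrt{n!}}\|F\|_{\mathcal E_2}\qquad\text{for all }F\in\mathcal E_2.$$
Taking $F=V_lW$ with $\|W\|_{\mathcal E_1}\le1$, we get $\|\tilde T_{\sigma_n}V_l\|_{\mathcal E_1}\le C^n/\sqrt{n!}$ for $l\le m$.

Choose $C_0>1$ such that $C_0^{-n}|\sigma_n|\le\frac\eta2\varpi$ for all $n\ge1$, and define $\nu,\mu_n\in\mathcal P$ by
$$\nu\propto\psi^{-2}\xi,\qquad\mu_n\propto\psi^{-2}(\xi+C_0^{-n}\sigma_n).$$
The normalising constants are bounded above and below. The previous estimate gives $\sum_{l\le m}r_l(\nu;\mu_n)\le C^n/n!$.

Finally, the polynomial $F(x)=x^2-\int y^2d\xi(y)/\xi(X)$ satisfies $\int F\,d\xi=0$ and $F(z_0)<0$. Testing $\mu_n-c\nu$ against $\psi^2F$ in (2.1) gives a value that does not depend on $c$. For $n\ge2$, this value is $C_0^{-n}F(z_0)$ up to the normalisation of $\mu_n$. Hence $\mathcal C(\nu;\mu_n)\ge C^{-n}$. ∎

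## References

[1] Preprint on the conic squared-kernel discrepancy, affine restrictions and sequential procedures for Nyström approximation (the source paper of the present work, and a sequel to [2]).

[2] B. Gauthier and J. A. K. Suykens, *Optimal quadrature-sparsification for integral operator approximation*, SIAM J. Sci. Comput. 40 (2018), A3636–A3674.

[3] M. Hutchings and B. Gauthier, *Energy-based sequential sampling for low-rank PSD-matrix approximation*, SIAM J. Math. Data Sci. 6 (2024), 1055–1077.

[4] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970), 1–46.

[5] L. Rosasco, M. Belkin and E. De Vito, *On learning with integral operators*, J. Mach. Learn. Res. 11 (2010), 905–934.

[6] B. Stankewitz and M. Wahl, *Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning*, arXiv:2606.16373.

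[7] T. Shi, M. Belkin and B. Yu, *Data spectroscopy: eigenspaces of convolution operators and clustering*, Ann. Statist. 37 (2009), 3960–3984.

[8] T. Kappeler, P. Perry, M. Shubin and P. Topalov, *The Miura map on the line*, Int. Math. Res. Not. (2005), 3091–3133.

[9] N. Aronszajn, *Theory of reproducing kernels*, Trans. Amer. Math. Soc. 68 (1950), 337–404.

[10] M. Hartz, *On the isomorphism problem for multiplier algebras of Nevanlinna–Pick spaces*, arXiv:1505.05108.

[11] D. Giannakis, M. J. Latifi Jebelli and M. Montgomery, *On algebras of functions over infinite dimensions*, arXiv:2605.02816.

[12] N. Nikolski, *In search of the invisible spectrum*, Ann. Inst. Fourier 49 (1999), 1925–1998.

[13] L. Chen and S. Xu, *Deep neural tangent kernel and Laplace kernel have the same RKHS*, arXiv:2009.10683.

[14] H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.

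[15] F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[16] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[17] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.
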